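# A Fixed Finite Family of Continuous Scalar Wasserstein Losses Cannot Attain the Entropy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-aware GANs compare real and synthetic time series through a sum of Wasserstein losses on decision-related quantities. We ask how well a small loss controls the law of the whole path. Consider paths in $[0,1]^n$, $n\ge2$, and finitely many bounded scalar quantities. A classical entropy count shows that a loss of $\delta$ can leave a 1-Wasserstein error of order $\delta^{1/n}$, and one discontinuous quantity attains this order. We prove that no fixed finite family of *continuous* scalar quantities attains it: the worst-case error divided by $\delta^{1/n}$ tends to infinity as $\delta\to0$.

The result is sharp in two ways. The order $\delta^{1/n}$ is attained by $2n$ Lipschitz quantities that depend on $\delta$. A fixed family of $4n(2n+1)$ continuous quantities can make the divergence arbitrarily slow along a sequence. The proof also rules out Kolmogorov superpositions with fixed continuous inner functions and outer functions of the critical Hölder exponent $1/n$ for generic $C^1$ functions.

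## 1 Introduction

A simulator is often used for decisions other than those it was trained for. Sun, Deng, Chen and Parkes [SDCP20] train their simulator, DAT-CGAN, with a separate Wasserstein loss for each future observation and each decision-related quantity. The quantity used in their experiments is a scalar, the realized utility of a portfolio. Their generalization theorem compares empirical and population losses, one quantity at a time. It leaves open what a small population loss implies about the joint law of the path.

One may hope to obtain such a guarantee by choosing the quantities well. By Kolmogorov's superposition theorem, the laws of $2n+1$ suitable continuous scalar quantities determine every law on $[0,1]^n$. The known quantitative obstruction is metric entropy, which permits an error of order $\delta^{1/n}$ at loss $\delta$. We find a second obstruction, which comes from continuity alone. Continuity is a weak requirement here, since training differentiates through the quantities.

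**Our Contributions.** For $n\ge2$ and every fixed finite family of continuous scalar quantities, we show that the worst-case error exceeds $\delta^{1/n}$ by a factor that tends to infinity (Theorem 4.2). This holds even when all raw-data losses, and all losses before the last look-ahead step, are exactly zero.

Two constructions show that this statement cannot be strengthened. If the accuracy is known in advance, $2n$ explicit Lipschitz quantities attain the entropy bound (Theorem 3.1). For fixed continuous families, no rate of divergence holds in general (Theorem 4.3). We also settle, in the negative, the critical case of the entropy restriction on superpositions with fixed continuous inner functions and Hölder outer functions (Corollary 4.4).

**Related Work.** Simulators are trained on the outcomes of selected strategies in [SDCP20] and [CCXZ22]. Comparisons between Wasserstein distances and their sliced versions [NS26, Zig26] use a continuum of linear projections. We use finitely many nonlinear ones.

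The closest earlier work concerns superpositions $\sum_j g_j\circ f_j$. Kolmogorov [Kol57] represented every continuous function in this form with fixed continuous $f_j$, and Fridman [Fri67] made the $f_j$ Lipschitz. Sternfeld [Ste85] developed the duality with the separation of measures. The entropy obstruction goes back to Vitushkin and to Kolmogorov and Tikhomirov [KT59, VH67]. The stronger impossibility results in [VH67, Kau74] require continuously differentiable inner functions. Schmidt-Hieber [Sch21] obtains Hölder outer functions from discontinuous inner functions, and space-filling curves are used to compare laws in [BJGR19]. We know of no earlier improvement of the entropy bound that holds for any finite number of arbitrary continuous inner functions.

Our proofs borrow the sunflower method [ER60, Für83] and Kolmogorov's shifted grids. Lemma A.5 uses planar trees with perpendicular branches, an idea from the theory of basic embeddings [Sko95].

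## 2 Multi-Wasserstein Losses for Time Series

Fix the conditioning information, a horizon $K\ge2$ and a data dimension $d\ge1$. After rescaling bounded data, a path is a point
$$x=(r_1,\dots,r_K)\in X=[0,1]^n,\qquad n=dK.$$
Let $W$ be the 1-Wasserstein distance for the Euclidean metric. For scalar quantities $F=(f_1,\dots,f_J)$ and laws $\mu,\nu$ on $X$, put
$$\mathcal L_F(\mu,\nu)=\sum_{j=1}^J W\big((f_j)_\#\mu,(f_j)_\#\nu\big).$$
Fixed positive weights on the terms would change only constants.

**Definition 2.1.** The *worst-case error at loss $\delta$* is
$$\omega_F(\delta)=\sup\{W(\mu,\nu):\mathcal L_F(\mu,\nu)\le\delta\}.$$
Let $\omega_F^0(\delta)\le\omega_F(\delta)$ be the same supremum over pairs that also agree on the law of $(r_1,\dots,r_{K-1})$ and on the law of $r_K$.

By Kantorovich–Rubinstein duality, $\omega_F(\delta)$ is the largest possible error in the expectation of a 1-Lipschitz payoff. We recall two classical facts.

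**The entropy bound.** If the $f_j$ are Borel with values in $[0,1]$, then $\omega_F(\delta)\ge c(n,J)\delta^{1/n}$ for $0<\delta\le1$. Indeed, the Gilbert–Varshamov bound gives $e^{cq^n}$ laws on a grid of spacing $1/q$ at pairwise distance at least $c/q$. Rounding distribution functions to staircases sorts all laws into $e^{C(J)/\delta}$ classes of $\mathcal L_F$-diameter at most $\delta$. When $q^n$ is a large multiple of $1/\delta$, two of the grid laws share a class.

**A discontinuous quantity attains it.** Let $H:[0,1]\to X$ be a $1/n$-Hölder space-filling curve, and let $f(x)=\min H^{-1}(x)$. Push an optimal coupling forward by $H$ and apply Jensen's inequality. This gives $W(\mu,\nu)\le C_nW(f_\#\mu,f_\#\nu)^{1/n}$.

## 3 Decision-Related Quantities for a Prescribed Accuracy

Continuity costs nothing at a single scale. We cut the cube into thin tubes and lay them end to end on the real line. The quantities come in pairs whose contributions cancel between tubes.

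Fix an integer $q\ge1$ and write $x=(t,z)\in[0,1]\times[0,1]^{n-1}$. For $c=0,\dots,n-1$, let
$$A_c(z)=\min_i\operatorname{dist}(qz_i-c/n,\mathbb Z).$$
Each coordinate gives a distance below $1/(2n)$ for at most one $c$, so $\max_cA_c\ge1/(2n)$. Define
$$w_c=\frac{(A_c-\frac1{4n})_+}{\sum_{c'}(A_{c'}-\frac1{4n})_+},\qquad a_c=\sum_{c'<c}w_{c'}.$$
Then $0=a_0\le\dots\le a_n=1$.

Let $\zeta:\mathbb R\to\mathbb R$ equal $k$ on $[k+\frac1{4n},k+1-\frac1{4n}]$ for each integer $k$, and be linear in between. Put
$$\iota_c(z)=\sum_{i=1}^{n-1}(q+1)^{i-1}\big(1+\zeta(qz_i-c/n)\big).$$
Where $w_c>0$, this is an integer that determines each $z_i$ to within $1/q$. With $\tau=(1+t)/2$, the quantities are
$$f_c^+=q^{1-n}\big(2\iota_c+\min(\tau,a_{c+1})\big),\qquad f_c^-=q^{1-n}\big(2\iota_c+\min(\tau,a_c)\big).\tag{1}$$
Their Lipschitz constants are bounded in terms of $n$. Let $F_q$ be this family, shifted and multiplied by a constant depending only on $n$ so that its $2n$ members are 1-Lipschitz with values in $[0,1]$.

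**Theorem 3.1.** Let $n\ge2$. Every 1-Lipschitz $h:X\to\mathbb R$ is within $C_n/q$, uniformly, of a sum $\sum_{f\in F_q}g_f\circ f$ with $\operatorname{Lip}g_f\le C_nq^{n-1}$. Consequently, for $0<\delta\le1$ and $q=\lceil\delta^{-1/n}\rceil$,
$$\omega_{F_q}(\delta)\le C_n'\,\delta^{1/n}.$$

## 4 Theoretical Results

The family $F_q$ changes with the accuracy, whereas a training objective is fixed while its loss decreases.

*Question: can one finite family of continuous scalar quantities attain the entropy bound at arbitrarily small losses?*

**Assumptions and implications.** We assume only that $n\ge2$, that $J$ is finite, and that each $f_j:X\to\mathbb R$ is continuous. No modulus of continuity or additive structure is required. The laws $\mu,\nu$ are arbitrary, so the results concern the objective and do not depend on a generator architecture. All proofs are in the Appendix.

Divide $X$ into $q^n$ equal cubes. A *bump* for a cube $Q$ is a continuous $\psi_Q:X\to[0,1]$ that equals $1$ at the center of $Q$ and vanishes outside the open cube.

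**Lemma 4.1 (A sign pattern is always missed).** For every $J$ there is $\kappa>0$ with the following property. Let $n\ge2$, let $f_1,\dots,f_J$ be continuous, and let $M\ge1$. For all sufficiently large $q$ and any bumps $\psi_Q$, there are signs $s_Q\in\{-1,1\}$ such that
$$\Big\|\sum_Qs_Q\psi_Q-\sum_jg_j\circ f_j\Big\|_\infty>\kappa$$
for all $Mq^n$-Lipschitz functions $g_1,\dots,g_J$.

Counting gives this conclusion when $M$ is small. The lemma gives it for every $M$, with $\kappa$ independent of $M$.

**Theorem 4.2.** For $n\ge2$ and every finite family $F$ of continuous scalar quantities,
$$\lim_{\delta\downarrow0}\frac{\omega_F^0(\delta)}{\delta^{1/n}}=\infty.$$
The same therefore holds for $\omega_F$.

Thus a fixed family cannot attain the entropy bound even along a sequence. The proof has three steps.

1. A sunflower argument shows that each value of one quantity is tied to only finitely many values of the others.
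2. Continuity yields a conservation law for tied values along short segments of the cube.
3. It follows that outer functions producing a small bump must use an exceptional set of values of arbitrarily small measure. Bessel's inequality shows that this set cannot serve a positive proportion of the $q^n$ bumps.

The theorem gives no rate of divergence, and none holds in this generality.

**Theorem 4.3.** Let $n\ge2$, and let $\Psi(\delta)\to\infty$ as $\delta\downarrow0$. There are a family $F$ of $4n(2n+1)$ continuous scalar quantities and a sequence $\delta_k\downarrow0$ such that
$$\omega_F(\delta_k)\le\Psi(\delta_k)\,\delta_k^{1/n}.$$

For superpositions, entropy shows that fixed inner functions cannot represent all of the Hölder space $C^s(X)$ with outer Hölder exponent greater than $s/n$. We exclude equality as well.

**Corollary 4.4.** Let $n\ge2$ and $0<s\le n$, and fix continuous $f_1,\dots,f_J$. The functions $h\in C^s(X)$ of the form $\sum_jg_j\circ f_j$, with every $g_j$ Hölder of exponent $s/n$, form a meagre subset of $C^s(X)$.

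## 5 Consequences for Portfolio Choice

In the portfolio problem of [SDCP20], the weights held during step $K$ are computed from the first $K-1$ returns, as are the estimated moments and precision matrix behind them. The laws in the definition of $\omega_F^0$ match all of these exactly, whatever their dimension. They also match every return vector and every earlier utility. What remains is the final portfolio return and utility, which are scalars. They are continuous because shrinkage keeps the estimated covariance positive definite.

Theorem 4.2 therefore applies to this entire objective. For every $A$ and all sufficiently small $\delta$, two path laws have objective at most $\delta$ but differ by at least $A\delta^{1/n}$ on some 1-Lipschitz payoff. The same holds for neural network distances with uniformly Lipschitz discriminators, since these are bounded by a multiple of $W$.

For the smooth closed-form rule, the classical obstructions for smooth superpositions are also relevant. Theorem 4.2 shows that giving up smoothness does not recover the entropy bound. Its conclusion survives the addition of finitely many investors, transaction costs or neural policies, provided that each new loss is on a continuous scalar.

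## 6 Conclusion

For paths of dimension $n\ge2$, the error $\delta^{1/n}$ can be certified by a discontinuous scalar quantity, or by Lipschitz quantities tuned to $\delta$. It cannot be certified by a fixed finite family of continuous scalars, although the excess factor can grow arbitrarily slowly along a sequence. We have not determined how small that factor can be at all scales simultaneously, or whether vector-valued quantities of the whole path face a similar obstruction.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

Constants here depend only on $n$. We use the functions (1) before rescaling, and assume $h(0)=0$.

Set $H(\tau,z)=h(2\tau-1,z)$ for $\tau\in[\frac12,1]$. Set $H(0,z)=H(2,z)=0$, and interpolate linearly in $\tau$ on the two remaining intervals. Then $H$ is $C$-Lipschitz.

For each value $k$ of $\iota_c$ on $\{w_c>0\}$, choose a point $z_{c,k}$ of that set with this value. Define
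$$g_c\big(q^{1-n}(2k+\tau)\big)=H(\tau,z_{c,k}),\qquad 0\le\tau\le2,$$
and let $g_c=0$ elsewhere. Then $\operatorname{Lip}g_c\le Cq^{n-1}$, and
$$g_c(f_c^+)-g_c(f_c^-)=H(\min(\tau,a_{c+1}),z)-H(\min(\tau,a_c),z)+O(1/q).$$
If $w_c(z)>0$, this holds because $|z-z_{c,\iota_c(z)}|\le C/q$. If $w_c(z)=0$, both differences vanish. Summed over $c$, the differences on the right telescope to $H(\tau,z)=h(x)$.

Duality now gives $W(\mu,\nu)\le C/q+Cq^{n-1}\mathcal L_{F_q}(\mu,\nu)$, which implies the last assertion. ∎

### A.2 The Structure of a Continuous Family

Fix continuous $f_1,\dots,f_J$, rescaled to take values in $[0,1]$.

A *slot* is a point $(j,t)$ of $V=\{1,\dots,J\}\times[0,1]$, and $j$ is its *index*. We write $|\cdot|$ for Lebesgue measure on $V$. Distances and Lipschitz constants on $V$ are taken within each index.

A *tuple* is a set of slots with distinct indices. Tuples with index set $\Omega$ are identified with points of $[0,1]^\Omega$. Put $e(x)=\{(j,f_j(x)):j\le J\}$. For $\varphi:V\to\mathbb R$ and a tuple $b$, write
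$$\varphi(b)=\sum_{v\in b}\varphi(v),\qquad\Phi(x)=\varphi(e(x)).$$

Let $\Lambda=J\cdot J!$. Cramer's rule gives the following fact.

**(L)** In dimension at most $J$, a vector with entries in $\{0,\pm1\}$ that lies in the span of some $0/1$ vectors is a combination of them whose absolute coefficients sum to at most $\Lambda$.

We also use three standard facts [Kec95]. Analytic sets are closed under continuous images and preimages and under countable unions and intersections. They are Lebesgue measurable. Injective continuous images of Borel sets are Borel.

**Cores and clusters.** Enumerate the segments in $X$ with rational endpoints. Let $\Gamma_m$ be the union of the first $m$, and let $\Gamma=\bigcup_m\Gamma_m$.

A tuple $b$ is a *core* if, for every finite $S\subset V$, some $x\in\Gamma$ satisfies $b\subset e(x)$ and $e(x)\cap S\subset b$. Equivalently, for every $R$ there are $x_1,\dots,x_R\in\Gamma$ with $b\subset e(x_k)$ and the sets $e(x_k)\setminus b$ pairwise disjoint. Each $e(x)$ with $x\in\Gamma$ is a core. The first description gives:

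**(C)** If $b_1,b_2,\dots$ are cores containing $b$, and the sets $b_k\setminus b$ are pairwise disjoint, then $b$ is a core.

For $x\in\Gamma$, let $L_x\subset\mathbb R^{e(x)}$ be the span of the indicators of the cores contained in $e(x)$. The sets $c\subset e(x)$ for which multiplication by $\mathbf 1_c$ preserves $L_x$ form a Boolean algebra. Its atoms are the *clusters of $x$*. They partition $e(x)$. Since $\mathbf 1_{e(x)}\in L_x$, each has its indicator in $L_x$. A *cluster* means a cluster of some $x\in\Gamma$.

**Lemma A.1.** Every slot belongs to finitely many clusters.

*Proof.* Suppose that $v$ belongs to distinct clusters $c_k$ of points $x_k$, for $k\ge1$. Pass to a subsequence along which each $f_j(x_k)$ is either constant or injective in $k$. We may also assume that the family of index sets of the cores in $e(x_k)$ does not depend on $k$.

Let $Y$ be the set of constant slots, so $v\in Y$. If $b\subset e(x_k)$ is a core, apply (C) to the corresponding cores of all the points. It shows that $b\cap Y$ is a core. Thus multiplication by $\mathbf 1_Y$ preserves every $L_{x_k}$, and so $c_k\subset Y$ for every $k$. This is impossible, since $Y$ is finite. ∎

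For each index set, the second description shows that the cores form a countable intersection of $\sigma$-compact sets. The partition of the indices given by the clusters of $x$ is therefore a Borel function of $x\in\Gamma$. Hence the clusters with a given index set form an analytic set.

Fix an integer $R$ for the rest of this section. A tuple $c$ is *$m$-witnessed* if $c\subset e(x)$ for some $x\in\Gamma_m$ and
$$\mathbf 1_c=\sum_{b\subset e(x)}\alpha_b\mathbf 1_b,\qquad\sum_b|\alpha_b|\le\Lambda,$$
where each $b$ with $\alpha_b\ne0$ has *witnesses* $x_1,\dots,x_R\in\Gamma_m$. This means that $b\subset e(x_k)$ for all $k$, and that $|f_j(x_k)-f_j(x_l)|\ge1/m$ whenever $k\ne l$ and $j$ is not an index of $b$.

The $m$-witnessed tuples with a given index set form a compact set. By (L), every cluster is $m$-witnessed for all large $m$.

**Threads and bundles.** A *box of width $\rho$* is a set $D\subset V$ consisting of one closed interval of length at most $\rho$ in each index. Join two slots of $D$ if they belong to a common cluster contained in $D$. A connected component that is a tuple is called a *thread* of $D$. Its *pattern* consists of its index set $\Omega$ and the index sets of the clusters it contains.

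Distinct threads are disjoint, so each coordinate map $u\mapsto u_i$ is injective on threads. On any Borel set of threads with index set $\Omega$, the formula
$$\lambda(E)=\sum_{i\in\Omega}|\{u_i:u\in E\}|$$
therefore defines a finite nonatomic measure. Two indices $i,j$ are *aligned on $E$* if $u_j$ is a monotone function of $u_i$ on $E$. This is an equivalence relation.

A *bundle* is a compact set $\mathcal U$ of threads with a common pattern such that:

- $\lambda(\mathcal U)>0$, and $\mathcal U$ is the support of $\lambda|_{\mathcal U}$;
- for some $m$, every cluster contained in a thread of $\mathcal U$ is $m$-witnessed;
- indices aligned on a Borel subset of positive measure are aligned on all of $\mathcal U$.

**Lemma A.2.** For every $\beta>0$ there are $\rho>0$ and $Z\subset V$ with $|Z|\le\beta$ such that the following holds. For every box $D$ of width $\rho$, the slots of countably many disjoint bundles of $D$ cover $D\setminus Z$ up to a null set.

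*Proof.* Consider the graph on $V$ defined by all clusters. Let $Z_\rho$ consist of the slots $v$ whose ball of radius $J$ in this graph contains two distinct slots of the same index at distance at most $\rho$. This set is analytic. The balls are finite by Lemma A.1, so $Z_\rho$ decreases to the empty set as $\rho\downarrow0$. Choose $Z=Z_\rho$ with $|Z|\le\beta$.

For $v\in D\setminus Z$, the component $u(v)$ of $v$ in $D$ is a thread. Otherwise, grow a connected set from $v$ one slot at a time. An index would repeat among its first $J+1$ slots, which would put $v$ in $Z$.

Consider the conditions that $u(v)$ meets a given Borel set, or contains a cluster with a given index set. Each asserts the existence of a finite chain of clusters, so each defines the intersection of $D\setminus Z$ with an analytic set. Thus $u(v)$ and its pattern are measurable functions of $v$. By Lusin's theorem, there is a $\sigma$-compact set of threads for each pattern such that these sets together cover almost all of $D\setminus Z$.

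Every Borel subset of positive $\lambda$-measure of one of these sets contains a bundle. First choose a subset of positive measure with the largest possible number of aligned pairs. Then restrict to a single $m$, take a compact subset of positive measure, and pass to the support. A maximal disjoint family of such bundles is countable and leaves only a $\lambda$-null set. ∎

**Windows.** Fix a bundle $\mathcal U$ with index set $\Omega$. Let $L\subset\mathbb R^\Omega$ be the span of the indicators of the clusters in its pattern.

For each alignment class $S\subset\Omega$, order $\mathcal U$ by one coordinate in $S$. For $i\in S$, define $y_i:\mathbb R\to[0,\lambda(\mathcal U)]$ by
$$y_i(t)=\lambda\{u\in\mathcal U:u_i\le t\}\quad\text{or}\quad y_i(t)=\lambda\{u\in\mathcal U:u_i\ge t\},$$
according as $u_i$ increases or decreases in this order.

The function $y_i$ is continuous and monotone, and it is locally constant outside $\{u_i:u\in\mathcal U\}$. The value $y_S(u):=y_i(u_i)$ is the same for all $i\in S$. The map $y_S$ is onto $[0,\lambda(\mathcal U)]$ and sends $\lambda$ to Lebesgue measure. It is at most two-to-one, by the support condition.

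For $a\in[0,\lambda(\mathcal U)]$, define the *window*
$$O(S,a)=\bigcup_{i\in S}\{i\}\times y_i^{-1}(a).$$
The windows of a bundle are pairwise disjoint.

**Lemma A.3 (Conservation).** Let $x(t)$, $0\le t\le1$, traverse a segment with rational endpoints, and suppose that $e(x(t))\subset D$ for all $t$. Fix a window $O$ of a bundle of $D$, and let $A_t$ be the set of indices of $e(x(t))\cap O$. Then $\mathbf 1_{A_1}-\mathbf 1_{A_0}\in L$.

*Proof.* Fix $w\in L^\perp$ and write $w(I)=\sum_{i\in I}w_i$. Put
$$z_i(t)=y_i(f_i(x(t))),\qquad I(t,u)=\{i\in\Omega:f_i(x(t))=u_i\}.$$
Every cluster of $x(t)$ lies in $D$, so it is either contained in the thread $u$ or disjoint from it. Thus $I(t,u)$ is a disjoint union of clusters of the pattern, and
$$w(I(t,u))=0.\tag{2}$$
We show that, apart from countably many threads, (2) holds separately in each alignment class.

*Step 1: regular threads.* For each subset $I$ of a class with $w(I)\ne0$, define the continuous function
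$$\bar z_I(t)=\frac1{w(I)}\sum_{i\in I}w_iz_i(t).$$
Let $E$ be the countable set of values that some $y_i$ or some $\bar z_I$ takes on a nondegenerate interval. Call $u$ *regular* if $y_S(u)\notin E$ for every class $S$. Only countably many threads are irregular. Let $E'$ be the countable set obtained by adding all their values $y_S(u)$ to $E$.

If $i\in S$ and $z_i(t)=a\notin E'$, then there is a regular $u$ with
$$y_S(u)=a,\qquad\{j\in S:z_j(t)=a\}=I(t,u)\cap S.\tag{3}$$

*Step 2: balance within classes.* Call $(t,u)$ *unbalanced* if $u$ is regular and $w(I(t,u)\cap S)\ne0$ for some class $S$. Suppose that such pairs exist. Choose one, $(t_0,u^0)$, for which $I_0=I(t_0,u^0)$ has the smallest size. By (2), there are two classes $S_1\ne S_2$ such that $I_k=I_0\cap S_k$ has $w(I_k)\ne0$ for $k=1,2$.

Since $\mathcal U$ is compact and its coordinate maps are injective, a thread close to $u^0$ in one coordinate is close in all. Also $f_i(x(t_0))\ne u_i^0$ for $i\in\Omega\setminus I_0$. Hence there is a nondegenerate closed interval $T\ni t_0$ such that, for all $t\in T$ and $u\in\mathcal U$,
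$$I(t,u)\cap I_0\ne\emptyset\quad\Longrightarrow\quad I(t,u)\subset I_0.\tag{4}$$

Fix $t\in T$, and group the indices of each $I_k$ by the value of $z_i(t)$. Suppose that some group has nonzero weight and a value outside $E'$. By (3) and (4), it gives an unbalanced pair $(t,u)$ with $I(t,u)\subset I_0$. Minimality forces $I(t,u)=I_0$, so $\bar z_{I_k}(t)=y_{S_k}(u)$ for both $k$.

If there is no such group, both $\bar z_{I_k}(t)$ are combinations of at most $J$ elements of $E'$ with coefficients from a fixed finite set. They then belong to a fixed countable set $E''$.

Consequently, for every regular $u$ with $y_{S_1}(u),y_{S_2}(u)\notin E''$, and every $t\in T$,
$$\bar z_{I_1}(t)=y_{S_1}(u)\iff I(t,u)=I_0\iff\bar z_{I_2}(t)=y_{S_2}(u).\tag{5}$$
This covers all but countably many threads.

The function $\bar z_{I_1}$ is not constant on $T$, because $\bar z_{I_1}(t_0)=y_{S_1}(u^0)\notin E$. The threads for which the conditions in (5) hold at some time in $T$ therefore have positive measure. Let $\tau(u)$ be the first such time.

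Split these threads according to the signs of $y_{S_k}(u)-\bar z_{I_k}(\min T)$ for $k=1,2$. One part has positive measure and nonzero signs. First passage times of a continuous function are strictly monotone in the level on each side of its starting value. On that part, $\tau(u)$ is thus a strictly monotone function of $y_{S_1}(u)$ and also of $y_{S_2}(u)$. So $S_1$ and $S_2$ are aligned on a set of positive measure, contrary to the definition of a bundle. There are no unbalanced pairs.

*Step 3: continuity.* Let $O=O(S,a)$. By Step 2 and (3), the signed measure
$$\sigma_t=\sum_{i\in S}w_i\delta_{z_i(t)}$$
is carried by $E'$. It has at most $J$ atoms, with weights from a finite set, so it takes only countably many values. For every continuous $\chi$, the function $t\mapsto\int\chi\,d\sigma_t$ is continuous with countable range, hence constant.

Thus $\sigma_0=\sigma_1$. Evaluating at $\{a\}$ gives $w(A_0)=w(A_1)$. Since $w\in L^\perp$ was arbitrary, the lemma follows. ∎

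Put $C_J=2J(J+1)\Lambda^2+2J$.

**Lemma A.4.** For every $R$ and $\beta>0$, there are $m$, $\varepsilon_0>0$, and sets $B_r\subset V$ with the following properties. Each $B_r$ has measure at most $\beta$ and is a union of $o(1/r)$ intervals as $r\downarrow0$. For all sufficiently small $r$, suppose that $\eta>0$ and $\varphi:V\to\mathbb R$ satisfy:

1. $|\varphi(v)-\varphi(v')|\le\eta$ for slots of the same index at distance at most $r$;
2. $|\varphi|\le\eta$ on $B_r$;
3. $|\Phi|\le\eta$ on $\Gamma_m$;
4. in each index, any $1/m$-separated set has fewer than $R/J$ points with $|\varphi|>\eta$.

Then $|\Phi(x)-\Phi(x')|\le C_J\eta$ for all rational $x,x'\in X$ with $|x-x'|\le\varepsilon_0$.

*Proof.* Apply Lemma A.2 with $\beta/2$. By uniform continuity, there are finitely many boxes of width $\rho$ and an $\varepsilon_0>0$ such that the slots of any segment of length at most $\varepsilon_0$ lie in one box. In each box $D$, keep finitely many of the bundles, so that the uncovered parts of the sets $D\setminus Z$ have total measure at most $\beta/2$. Choose one $m$ that works for all retained bundles.

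Call a window *narrow* if each of its intervals has length at most $r$. The bounded fibers of each $y_i$ have summable lengths. Hence only $o(1/r)$ windows are not narrow, and each of them contains finitely many slots of its bundle. Define
$$B_r=\bigcup_D\Big(D\setminus\bigcup\{\text{narrow windows of retained bundles of }D\}\Big).$$
This set has the stated measure and number of intervals. A narrow window lies within $r$ of the slots of its bundle, and different bundles of a box have disjoint compact sets of slots. For small $r$, the narrow windows of each box are therefore pairwise disjoint.

Let $b$ have witnesses in $\Gamma_m$. By condition 4, one witness $x_k$ has $|\varphi|\le\eta$ on all of $e(x_k)\setminus b$. Condition 3 then gives $|\varphi(b)|\le(J+1)\eta$. So every $m$-witnessed cluster satisfies
$$|\varphi(c)|\le\Lambda(J+1)\eta.\tag{6}$$

Now take $x,x'$, and a box $D$ containing the slots of the segment between them. The difference $\Phi(x)-\Phi(x')$ has $2J$ terms. Discard those whose slots lie in no narrow window of $D$. By condition 2, each costs at most $\eta$.

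For each narrow window $O(S,a)$ that contains a remaining slot, choose a thread $u$ of its bundle with $y_S(u)=a$. Replace each slot of index $i$ in that window by $(i,u_i)$. By condition 1, each replacement costs at most $\eta$.

By Lemma A.3, (L) and (6), the terms in one window now have a signed sum of absolute value at most $\Lambda^2(J+1)\eta$. At most $2J$ windows occur, which gives the bound. ∎

### A.3 Proof of Lemma 4.1

Rescaling the $f_j$ into $[0,1]$ changes only $M$. Set
$$\eta=\frac1{C_J+3},\qquad\kappa=\frac\eta2,\qquad M_1=\frac{20JM}{\kappa^2}.$$
Choose an integer $R$ and a number $\beta$ with
$$R>\frac{80J^2MM_1^2}{\eta^3},\qquad0<\beta<\frac{\eta^3}{160MM_1^2},$$
and apply Lemma A.4. These choices do not depend on $q$.

Let $N=q^n$ be large, and suppose that the conclusion fails. Then for every $s\in\{-1,1\}^N$ there is an $MN$-Lipschitz $g^s:V\to\mathbb R$ with
$$\Big|g^s(e(x))-\sum_Qs_Q\psi_Q(x)\Big|\le\kappa\qquad(x\in X).$$

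**Isolating one bump.** Let $s$ be uniformly random. For $a\in\mathbb R^N$, put $\varphi_a=\mathbb E[\langle a,s\rangle g^s]$. Since $\mathbb E|\langle a,s\rangle|\le\|a\|_2$,
$$\operatorname{Lip}\varphi_a\le MN\|a\|_2,\qquad\Big\|\Phi_a-\sum_Qa_Q\psi_Q\Big\|_\infty\le\kappa\|a\|_2.$$

Let $\ell=\lfloor\kappa^2N/(10J)\rfloor$, and mark the points $1/\ell,2/\ell,\dots,1$ in each index. Let $P$ be the orthogonal projection onto the subspace of those $a$ for which $\varphi_a$ vanishes at all marked slots. Its codimension is at most $J\ell$. For the standard basis $(\mathbf b_Q)$ of $\mathbb R^N$, we obtain
$$\sum_Q\|\mathbf b_Q-P\mathbf b_Q\|_2^2\le J\ell\le\kappa^2N/10.$$
Put $\varphi_Q=\varphi_{P\mathbf b_Q}$, which is $MN$-Lipschitz. At most one bump is nonzero at any point. Hence all but $N/10$ cubes satisfy
$$\|\Phi_Q-\psi_Q\|_\infty\le2\kappa=\eta.\tag{7}$$

Given a slot $v$, choose a marked slot $v'$ within $1/\ell$, and put $\xi=\mathbb E[s\,(g^s(v)-g^s(v'))]$. Bessel's inequality gives $\|\xi\|_2\le MN/\ell\le M_1$. Since $\varphi_Q(v)=\langle\mathbf b_Q,P\xi\rangle$,
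$$\sum_Q\varphi_Q(v)^2\le M_1^2\qquad(v\in V).\tag{8}$$

**Choosing a cube.** Let $r=\eta/(2MN)$, and let $B_r^+$ be the $r$-neighborhood of $B_r$ in $V$. For large $q$ we have $2r<1/m$. We also have $|B_r^+|\le2\beta$, since $B_r$ consists of $o(1/r)$ intervals. By (8) and Markov's inequality, all but $2N/10$ cubes satisfy
$$\int_V\varphi_Q^2\le\frac{10JM_1^2}N,\qquad\int_{B_r^+}\varphi_Q^2\le\frac{20\beta M_1^2}N.\tag{9}$$
The fixed set $\Gamma_m$ meets only $O(q)$ open cubes. As $n\ge2$, this is $o(N)$. So some $Q$ satisfies (7) and (9), and has interior disjoint from $\Gamma_m$.

We check Lemma A.4 for $\varphi_Q$. Condition 1 follows from its Lipschitz constant, and condition 3 follows from (7). If $|\varphi_Q(v)|>\eta$, then $|\varphi_Q|\ge\eta/2$ throughout the $r$-neighborhood of $v$. That neighborhood contributes at least
$$\frac{\eta^2r}4=\frac{\eta^3}{8MN}$$
to $\int\varphi_Q^2$. The second bound in (9) and the choice of $\beta$ give condition 2. The first bound and the choice of $R$ give condition 4.

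Apply the lemma to the center $x$ and a corner $x'$ of $Q$. They are rational, and within $\varepsilon_0$ of each other for large $q$. With (7), we get
$$1-2\eta\le\Phi_Q(x)-\Phi_Q(x')\le C_J\eta=1-3\eta,$$
a contradiction. ∎

### A.4 Proof of Theorem 4.2 and Corollary 4.4

We may assume that the $f_j$ take values in $[0,1]$.

*Proof of Theorem 4.2.* Let $P_1x=(r_1,\dots,r_{K-1},0)$ and $P_2x=(0,\dots,0,r_K)$. Let $\widetilde F$ consist of the $3J$ functions $f_j$, $f_j\circ P_1$ and $f_j\circ P_2$.

Fix $M\ge1$. Apply Lemma 4.1 to $\widetilde F$ with the bumps $\psi_Q(x)=2q\operatorname{dist}(x,\mathbb R^n\setminus Q)$. For large $q$, it gives a function $h=\sum_Qs_Q\psi_Q$. This function is $2q$-Lipschitz, is bounded by $1$, and vanishes on $\partial X$.

Let $\mathcal G$ be the compact convex set of sums $\sum_{f\in\widetilde F}g_f\circ f$ with $\operatorname{Lip}g_f\le Mq^n$ and $g_f(0)=0$. The lemma allows arbitrary additive constants, so $\max(h-G)-\min(h-G)>2\kappa$ for all $G\in\mathcal G$.

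The integral $\int(h-G)\,d(\mu-\nu)$ is continuous, and affine in $G$ and in $(\mu,\nu)$. Both range over compact convex sets. By the minimax theorem, one pair of laws makes it at least $2\kappa$ for every $G$. Kantorovich–Rubinstein duality then gives
$$2\ge\int h\,d(\mu-\nu)\ge2\kappa+Mq^n\mathcal L_{\widetilde F}(\mu,\nu).$$

Define
$$\mu'=\tfrac13\big(\mu+(P_1)_\#\nu+(P_2)_\#\nu\big),\qquad\nu'=\tfrac13\big(\nu+(P_1)_\#\mu+(P_2)_\#\mu\big).$$
These agree on the law of $(r_1,\dots,r_{K-1})$ and on the law of $r_K$. Since $h\circ P_1=h\circ P_2=0$,
$$\mathcal L_F(\mu',\nu')\le\tfrac13\mathcal L_{\widetilde F}(\mu,\nu)\le\frac1{Mq^n},\qquad W(\mu',\nu')\ge\frac\kappa{3q}.$$
Taking $q=\lceil(M\delta)^{-1/n}\rceil$ gives $\omega_F^0(\delta)\ge\kappa(M\delta)^{1/n}/6$ for all sufficiently small $\delta$. The constant $\kappa$ does not depend on $M$, and $M$ is arbitrary. ∎

*Proof of Corollary 4.4.* Put $\alpha=s/n$. Let $\mathcal C_k$ be the set of $h\in C^s(X)$ that have a representation with all $\|g_j\|_{C^\alpha[0,1]}\le k$, where $\alpha=1$ means Lipschitz. It is convex and symmetric, and it is closed by the Arzelà–Ascoli theorem.

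If some $\mathcal C_k$ had nonempty interior, every $h$ would have a representation with $\|g_j\|_{C^\alpha}\le C\|h\|_{C^s}$. Take the $\psi_Q$ to be rescaled copies of one smooth bump. Every signed sum has $C^s$ norm $O(q^s)$, so it would have outer functions of $C^\alpha$ norm $O(q^{n\alpha})$.

Interpolate these linearly at a mesh comparable to $\theta q^{-n}$. The error is $O(\theta^\alpha)$, and the Lipschitz constants are $O(\theta^{\alpha-1}q^n)$. For a small fixed $\theta$, this contradicts Lemma 4.1. Hence every $\mathcal C_k$ is nowhere dense. ∎

### A.5 Proof of Theorem 4.3

For an integer $\ell\ge1$, define the diagonal grid
$$\mathcal N_\ell=\{(a,b)\in\mathbb R^2:a+b\in\ell^{-1}\mathbb Z\ \text{ or }\ a-b\in\ell^{-1}\mathbb Z\}.$$
The next lemma stores a function $u$ in a small perturbation of a map into such a grid. Its constant does not depend on $u$.

**Lemma A.5.** Let $\pi:X\to\mathcal N_\ell$ be continuous, and let $\theta>0$. For every finite family of disjoint closed cubes of sufficiently small diameter, there are $\ell'$ and $C_*$ with the following property.

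Let $u:X\to[0,1]$ be continuous and vanish outside the cubes. Then there is a continuous $\pi':X\to\mathcal N_{\ell'}$ with $\|\pi'-\pi\|_\infty\le\theta$ such that every Lipschitz $g$ with $g(0)=0$ can be written as
$$g\circ u=\chi\circ\pi_1'-\chi\circ\pi_2',\qquad\operatorname{Lip}\chi\le C_*\operatorname{Lip}g.$$

*Proof.* Put $o(a)=\operatorname{dist}(a,\ell^{-1}\mathbb Z)$. Then $o(a)=o(b)$ on $\mathcal N_\ell$.

Take small disjoint neighborhoods of the cubes. By uniform continuity, $\pi$ maps each into a segment or cross in $\mathcal N_\ell$ of diameter at most $\theta/2$. For each cube $Q$, choose a rational point $p_Q$ in that segment or cross. Choose them so that their values $o_Q$ of $o$ are distinct and lie in $(0,1/(2\ell))$.

Segments and crosses are contractible. Using a cutoff function, modify $\pi$ in each neighborhood, within its segment or cross, so that it equals $p_Q$ on $Q$.

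Choose $0<\sigma\le\theta/4$ so that the intervals $[o_Q-2\sigma,o_Q+2\sigma]$ are disjoint and lie in $(0,1/(2\ell))$. On $Q$, set
$$\pi'=p_Q+\sigma u\cdot(\pm1,\pm1),$$
with the signs chosen so that $o(\pi_1')=o_Q+\sigma u$ and $o(\pi_2')=o_Q-\sigma u$. Elsewhere, keep the modified map. The new segments have slope $\pm1$ and pass through rational points. Thus $\pi'$ takes values in some $\mathcal N_{\ell'}$ that does not depend on $u$.

For $0\le t\le1$, define $\chi_0(o_Q+\sigma t)=\chi_0(o_Q+2\sigma-\sigma t)=g(t)$, and let $\chi_0=0$ elsewhere. Put $\chi=\chi_0\circ o$. The required difference equals $g(u)$ on the cubes and $0$ outside them. We may take $C_*=1/\sigma$. ∎

**Localization.** Apply the shifted grids of Section 3 in $n$ dimensions, with $n+1$ shifts. They give continuous $U_0,\dots,U_n:X\to[0,1]$ with $\max_cU_c=1$. Each vanishes outside a finite union of disjoint closed cubes, which may be taken arbitrarily small. For $1\le c\le n$, put $U_{n+c}=\min(U_c,\max_{i<c}U_i)$.

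Every function $G$ satisfies $G(\max(a,b))=G(a)+G(b)-G(\min(a,b))$. Applying this repeatedly gives, for any $u:X\to[0,1]$ and any $g$,
$$g(u)=\sum_{c=0}^ng(\min(u,U_c))-\sum_{c=n+1}^{2n}g(\min(u,U_c)).\tag{10}$$

**Iteration.** We maintain $2n(2n+1)$ continuous maps $\pi_{j,c}$ into diagonal grids, indexed by $1\le j\le2n$ and $0\le c\le2n$. Initially they are all zero. Their coordinates are $J=4n(2n+1)$ scalar quantities.

At stage $k$, choose $0<\theta_k\le2^{-k}$ with $\theta_k\le2^{-k}\delta_i/(2J)$ for every $i<k$. Choose the $U_c$ with cubes small enough for Lemma A.5 to apply to all current maps with $\theta=\theta_k$. Let $C_*$ be the largest resulting constant.

Only now choose $q$, and let $u_1,\dots,u_{2n}$ be the members of $F_q$. Update each $\pi_{j,c}$ by Lemma A.5 with $u=\min(u_j,U_c)$. Let $F^{(k)}$ be the new family of coordinates. Theorem 3.1 and (10) give
$$W(\mu,\nu)\le C/q+CC_*q^{n-1}\mathcal L_{F^{(k)}}(\mu,\nu),\tag{11}$$
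where $C$ depends only on $n$. Since $C_*$ does not depend on $q$, we may take $q$ so large that $\delta_k=q^{-n}$ is less than half of every earlier $\delta_i$, and $\Psi(\delta_k)\ge C(1+2C_*)$.

The families $F^{(k)}$ converge uniformly to a continuous family $F$. Each member of $F$ is within $\delta_k/(2J)$ of the corresponding member of $F^{(k)}$, so $\mathcal L_{F^{(k)}}\le\mathcal L_F+\delta_k$. By (11),
$$\omega_F(\delta_k)\le C(1+2C_*)\,\delta_k^{1/n}\le\Psi(\delta_k)\,\delta_k^{1/n}.\qquad∎$$
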